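# Coded Distributed Computing Under a Deadline When Encoding and Decoding Also Straggle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Severinson, Graell i Amat, and Rosnes, the straggling servers that multiply a matrix by a set of vectors also carry out the encoding and the decoding. Their codes protect the multiplication, but nothing protects the encoder and the decoder. We ask how short a deadline can be met when every operation is exposed to stragglers. For many servers, any fixed number $P\ge2$ of phases, and any miss probability, we determine the shortest deadline over all adaptive linear schemes up to a constant factor. Whenever encoding and decoding cost more than a constant factor, we also determine the leading constant. The optimum is attained by very short block-diagonal codes, sparse parity rows, and recomputation of what the code leaves unresolved. The same results hold for the mean delay. They imply that, with $K$ servers and equally many phases, coding improves on replication by a factor $O(\log K)$.

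## I. Introduction

A computation spread over many servers is often delayed by a few slow ones. Lee *et al.* [1] showed that, for matrix-vector multiplication, a maximum distance separable (MDS) code removes the need to wait for them. This idea was combined with coded multicasting in [2], [3]. Dutta *et al.* [4] studied the probability of missing a deadline and showed that coding can make it decay much faster than replication does. In these analyses the encoder and the decoder do not straggle.

Severinson, Graell i Amat, and Rosnes [5] included both in the delay. Their computation has an encoding phase, a map phase, and a reduce phase, all with random runtimes. They proposed block-diagonal and Luby Transform (LT) codes to shorten the first and the last, and compared the resulting deadline probabilities numerically. However, these two phases still wait for every participating server. The straggler problem therefore returns in the phases that were introduced to remove it.

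Sparse codes with cheap decoders have been studied further in [6], [7]. Closest to our question is the work of Gupta *et al.* [8], who use local product codes so that serverless workers can encode and decode in parallel. Yang *et al.* [9] consider decoders that make errors, rather than decoders that are slow. Replicating unfinished tasks, without coding, is analyzed in [10]. To our knowledge, neither an optimal scheme nor a lower bound that accounts for straggling in the encoder and the decoder is known.

In this paper, we give both. Take as the unit of time the duration of the multiplication on $K$ servers without stragglers, and let the miss probability be $e^{-\lambda}$. For a tall matrix with $n$ columns, $N$ vectors, and additions and multiplications of comparable cost, the shortest deadline with two phases is

$$\Theta\left(\Big(1+\frac{\lambda}{K}\Big)\Big(1+\frac{\ln\Lambda}{N}+\ln^+\frac{\Lambda}{n}\Big)\right),\qquad \Lambda=\min\{K,\max\{\lambda,\ln K\}\}.$$

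The three terms in the second factor are due to multiplication, encoding, and decoding. For the schemes in [5], the last two terms are at least of order $\Lambda/N$ and $\Lambda/n$. Each additional phase replaces $\Lambda$ by its logarithm. When the second factor is unbounded, we find the deadline up to a factor $1+o(1)$. The lower bounds allow arbitrary linear codes, unequal task sizes, and adaptive scheduling.

We use several known ideas. Counting uncovered source symbols is the classical bound for LT codes [11], and combining a block code with sparse parities is the principle of Raptor codes [12]. Increasing the replication of a shrinking remainder is known to give iterated logarithms in parallel load balancing [13]. Our change of measure is that of the sphere-packing bound [14].

## II. System Model and Preliminaries

Let $\boldsymbol A\in\mathbb F_{2^l}^{m\times n}$ have rows $\boldsymbol a_1,\dots,\boldsymbol a_m$, and let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be the input vectors. As in [5], all $K$ servers know these. The goal is to compute the $mN$ *entries* $\boldsymbol a_i\boldsymbol x_j$.

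### A. Probabilistic Runtime Model

A field addition has complexity $\sigma_{\mathsf A}$, a multiplication has complexity $\sigma_{\mathsf M}\ge\sigma_{\mathsf A}$, and an inner product has complexity $\sigma_{\mathsf I}=(n-1)\sigma_{\mathsf A}+n\sigma_{\mathsf M}$. We measure time and complexity in units of $mN\sigma_{\mathsf I}/K$, and call the complexity of a task in these units its *size*. Following [5], a task of size $s$ takes time $s(1+E)$, where $E$ is exponential with mean $1$. We take these variables to be independent across servers and phases.

The problem depends on the two ratios

$$\mu=\frac{N\sigma_{\mathsf I}}{n\sigma_{\mathsf A}}\ge N,\qquad \nu=\frac{\sigma_{\mathsf I}}{\sigma_{\mathsf A}}\ge n .$$

Multiplying one row by all vectors costs as much as $\mu$ row additions. One inner product costs as much as $\nu$ scalar additions.

Let $\mathrm d(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. For $0<u<1$ and $\kappa\ge0$, let $\xi(u,\kappa)$ be the unique $\xi\ge1+\ln(1/u)$ with $\mathrm d(u\|e^{1-\xi})=\kappa$. By the Chernoff bound, if all tasks have size at most $s$, then

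$$\Pr\big(\text{more than $uK$ tasks are unfinished at time } s\,\xi(u,\kappa)\big)\le e^{-\kappa K}.\tag{1}$$

Our leading constants are

$$g(\kappa)=\inf_{0<u<1}\frac{\xi(u,\kappa)}{\ln(1/u)},\qquad \gamma(\kappa)=\inf_{0<u<1}\frac{\xi(u,\kappa)}{1-u}.$$

For $p\le u$, the second term of $\mathrm d(u\|p)$ lies in $[-u,0]$. Hence

$$1+\ln\frac1u+\frac\kappa u\le\xi(u,\kappa)\le2+\ln\frac1u+\frac\kappa u.\tag{2}$$

It follows that $g(0)=1$ and

$$1+e\kappa\le g(\kappa)\le3+e\kappa,\qquad 1+4\kappa\le\gamma(\kappa)\le6+4\kappa,\tag{3}$$

where the upper bounds use $u=1/e$ and $u=1/2$.

The function $\mathrm d(u\|e^{1-\xi})$ is convex and increasing in $\xi$ on the range considered. Thus $\xi(u,\cdot)$, $g$, and $\gamma$ are concave, nondecreasing, and continuous. In particular, $g(\theta\kappa)\ge\theta g(\kappa)$ and $\gamma(\theta\kappa)\ge\theta\gamma(\kappa)$ for $0\le\theta\le1$.

### B. Distributed Computing Model

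A *task* is a sequence of instructions of the following kinds.

1. Add two rows, or multiply a row by a constant, at complexity $n\sigma_{\mathsf A}$ or $n\sigma_{\mathsf M}$. The same operations are allowed on vectors.
2. Multiply a row by a vector, at complexity $\sigma_{\mathsf I}$. The result is a *value*.
3. Add two values, or multiply a value by a constant, at complexity $\sigma_{\mathsf A}$ or $\sigma_{\mathsf M}$.

As in [5], products are thus computed as inner products, without fast matrix multiplication. As a function of the data, every row is a unique linear combination of the source rows $\boldsymbol a_i$, and every value is a unique linear combination of the entries. A row or value *involves* those with nonzero coefficients.

**Definition 1.** A *scheme with $P$ phases* assigns one task to each server at the start of each phase and decides when the phase ends. These decisions may depend on all runtimes observed so far. Unfinished tasks are discarded, and all results of finished tasks are available to every server in later phases. The *delay* is the first time at which every entry is the result of an instruction in a finished task. A scheme is *uncoded* if its only instructions are products $\boldsymbol a_i\boldsymbol x_j$.

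As in [5], scheduling and moving data incur no delay.

**Definition 2.** We denote by $t_P^*$ the infimum of the deadlines $t$ for which some scheme with $P$ phases has $\Pr(\text{delay}>t)\le e^{-\lambda}$. We denote by $t_P^{\mathsf{UC}}$ the same infimum over uncoded schemes, and by $D_P^*$ the infimum of the mean delay.

Throughout, $P\ge2$ is fixed and $K\to\infty$. The other parameters may vary arbitrarily with $K$, except that $\lambda$ is bounded away from $0$. We write

$$\kappa=\lambda/K,\qquad \Lambda=\Lambda_2=\min\{K,\max\{\lambda,\ln K\}\},\qquad \Lambda_{j+1}=\ln\Lambda_j .$$

Then $\Lambda_P\to\infty$ and

$$\max\{\lambda,\ln K\}\le(1+\kappa)\Lambda\le2\max\{\lambda,\ln K\}.\tag{4}$$

Finally, with $\ln^+y=\max\{\ln y,0\}$, let

$$\ell=\ln\Lambda_P,\qquad \ell_0=\ln^+\frac{\Lambda_P}{\nu},\qquad \Phi=\ell_0+\frac{\ell-\ell_0}{\mu}.\tag{5}$$

Note that $\max\{\ell_0,\ell/\mu\}\le\Phi\le\ell$.

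### C. Previously Proposed Schemes

An MDS code of rate $1-u$ gives map tasks of size $1/(1-u)$. If encoding and decoding were free, (1) would give the deadline $\gamma(\kappa)$. The constant $\gamma(0)\approx3.146$ is the corresponding mean delay [1].

The schemes in [5] have three phases in the sense of Definition 1. At a fixed code rate, their encoding and reduce phases each wait for $\Theta(K)$ specified servers. If these servers have tasks of size $s$, the deadline must be $\Omega(s\max\{\lambda,\ln K\})$. A code that spends at least one addition per source symbol on encoding, and likewise on decoding, has $s\ge1/\mu$ and $s\ge1/\nu$ in these two phases. By (4), its deadline is

$$\Omega\big((1+\kappa)(\Lambda/\mu+\Lambda/\nu)\big).\tag{6}$$

This holds even if the code has linear encoding and decoding complexity.

## III. Partitioned Coding With Recomputation

### A. Description of the Scheme

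A *template* is a list of $r\ge k$ binary linear combinations of $k$ source rows, with repetitions allowed. Let their degrees be $d_1,\dots,d_r$. We divide $\boldsymbol A$ into partitions of $k$ rows and apply the template to each.

In the first phase, every coded row is assigned to one server, which forms the row and multiplies it by all vectors. The phase ends when at most $uK$ servers are unfinished. The average task size is

$$s=\frac1k\sum_{i=1}^r\Big(1+\frac{d_i-1}{\mu}\Big).\tag{7}$$

Each partition then leaves a *job*, which is to obtain its entries from the available values by additions and new inner products. If this takes $X$ additions and $Y$ inner products per vector, the *repair cost* of the partition is $(X/\nu+Y)/k$. We use the cheapest repair, so this cost is at most $1$. Let $z$ be its expectation when the coded rows are lost independently with probability $u$.

The other phases complete the jobs. When $j\ge2$ phases remain, every outstanding job is assigned $\lceil\Lambda_{j+1}\rceil$ times, and the phase ends when at most $K/e$ servers are unfinished. In the last phase, every outstanding job is assigned once and we wait for all servers.

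**Lemma 1.** Fix $u\in(0,1)$. If $r=K^{o(1)}$ and $m\ge K^7$, the assignments can be chosen so that the deadline

$$(1+o(1))\,s\,\xi(u,\kappa)+O\big((1+\kappa)\Lambda_Pz\big)\tag{8}$$

is missed with probability at most $e^{-\lambda}$. For $\Lambda=\ln K$, the mean delay is at most (8) with $\kappa=0$.

*Proof.* Padding $\boldsymbol A$ with zero rows changes sizes by a factor $1+o(1)$, so we may assume that there are $T=m/k\ge K^6$ partitions. Assign the coded rows to servers independently and uniformly.

Each task size has mean $s$ and is a sum of $T$ independent terms of size at most $K^{1+o(1)}/T$. For a fixed set of at most $uK$ unfinished servers, the total size of the jobs is $K$ times the average of $T$ independent repair costs, each with mean at most $z$. Apply Hoeffding's inequality and a union bound over the $K$ servers and the at most $2^K$ sets. This gives an assignment for which no task size and no such average exceeds its mean by more than $K^{-3/2}$. The same argument applies to the later phases, which assign at most $T$ jobs of size at most $K/T$.

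Let $z_jK$ be the total size of the outstanding jobs when $j$ phases remain. Since $e^{-\Lambda_{j+1}}=1/\Lambda_j$,

$$z_{P-1}\le z+K^{-3/2},\qquad z_{j-1}\le z_j/\Lambda_j+K^{-3/2}\quad(2\le j\le P-1).$$

As $1\le\Lambda_j\le K$, this gives $\Lambda_{j+1}z_j\le\Lambda_Pz+o(1)$ for all $j$. Tasks therefore have size at most $2\Lambda_Pz+o(1)$ in the intermediate phases and at most $(\Lambda_Pz+o(1))/\Lambda$ in the last.

Put $\lambda'=\lambda+\ln P$. We bound the duration of every phase but the last by (1), with $\lambda'/K$ in place of $\kappa$. By a union bound, the last phase takes at most $1+\lambda'+\ln K$ times its largest task size. Each of these $P$ bounds fails with probability at most $e^{-\lambda'}$. Concavity and continuity give $\xi(u,\lambda'/K)\le\xi(u,\kappa)+o(1)$, so (8) follows from (2) and (4).

For the mean, consider a phase with tasks of size $1$. If it ends with $\lfloor uK\rfloor$ servers unfinished, its mean duration is $1+\sum_{uK<i\le K}1/i=\xi(u,0)+o(1)$. If it waits for all servers, its mean duration is $O(\ln K)$. Summing over the phases gives the claim. ∎

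### B. Constituent Codes

We use the following form of the expander codes of [15]. For every $\epsilon\in(0,1]$, there are constants $\delta,c_0,k_0>0$ such that, for each $k\ge k_0$, some systematic binary linear code of dimension $k$ and length at most $(1+\epsilon)k$ repairs any $j\le\delta k$ erasures with at most $c_0j$ additions.

To obtain such a code, take a bounded-degree Tanner graph of sufficiently high rate in which all sets of variables up to a constant fraction expand by more than half the variable degree. Shorten the code to dimension $k$. Every nonempty small set of erasures meets some check exactly once, so the erasures can be repaired one at a time.

We say that a block *fails* if it has more than $\delta k$ erasures. Suppose its symbols are erased independently with probability $v$, where $v^{\delta/2}\le1/4$. Then it fails with probability

$$f\le2^{2k}v^{\delta k}\le v^{\delta k/2}.\tag{9}$$

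Decoding the blocks that do not fail takes on average at most $2c_0v$ additions per source symbol.

## IV. Performance of the Scheme

**Theorem 1.** Let $m\ge K^7$.

(a) $t_P^*=O\big((1+\kappa)(1+\Phi)\big)$.

(b) If $\Phi\to\infty$, then $t_P^*\le(1+o(1))\,g(\kappa)\,\Phi$.

(c) If $\nu/\Lambda_P\to\infty$ and $\mu/\ell\to\infty$, then $t_P^*\le(1+o(1))\,\gamma(\kappa)$.

(d) $t_P^{\mathsf{UC}}\le(1+o(1))\,g(\kappa)\,\ell$.

*Proof.* In each case, we apply Lemma 1 to a template of size polynomial in $\ell$.

(a) Let $u=1/e$. Take the expander code with $\epsilon=1$ and repeat each coded row $b$ times, where

$$b=\lceil\ell_0+3/\delta\rceil,\qquad k=\lceil k_0+2\ell/(\delta b)\rceil .$$

A symbol is erased with probability $v=e^{-b}$, so (9) gives $f\le1/\Lambda_P$. We recompute failed blocks. Since $e^{-\ell_0}/\nu\le1/\Lambda_P$,

$$z\le2c_0v/\nu+f=O(1/\Lambda_P),\qquad s\le2b(1+k/\mu)=O(1+\ell_0+\ell/\mu).$$

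This proves (a).

For the remaining parts, we may pass to a subsequence on which $\kappa$ has a limit in $[0,\infty]$, and on which $\mu$ is bounded or tends to infinity. Fix a small $\epsilon>0$. There is then a fixed $u$ that attains the infimum defining $g(\kappa)$ within a factor $1+\epsilon$ for all large $K$. This follows from continuity if $\kappa$ has a finite limit, and from (2) and (3) otherwise. The same holds for $\gamma$. We use the former choice of $u$ in (b) and (d), and the latter in (c).

(b) Replacing $\mu$ by $\min\{\mu,\ell\}$ can only increase (7), and it changes $\Phi$ by at most $1$. We may thus assume $\mu\le\ell$. Let

$$b=\Big\lceil\frac{\ell_0+\epsilon\Phi}{\ln(1/u)}\Big\rceil,\qquad v=u^b,\qquad \Delta=\lceil\mu/\epsilon\rceil .$$

Then $v\le e^{-\ell_0}$ and $v\to0$. The template has two parts.

The first part is block-diagonal. If $\mu$ is bounded, a block is a single uncoded row, and it fails when that row is erased. If $\mu\to\infty$, a block is an expander code of dimension $\lceil\epsilon\mu\rceil$. Every row of every block is repeated $b$ times. In both cases, the failure probability $f$ of a block satisfies $f\le v$ and $\Delta f=O(v)$. In the second case this follows from (9).

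The second part consists of parity rows of degree $\Delta$. Let

$$w=\Big\lceil\frac{\ell-\ell_0}{-\ln(u+\Delta f)}\Big\rceil,$$

and let $M$ be the least prime with $M\ge\max\{\Delta,w\}$. The template has $\Delta M$ blocks, indexed by $\{0,\dots,\Delta-1\}\times\mathbb Z_M$. Consider the lines $\{(i,\alpha i+\beta):0\le i<\Delta\}$ with $0\le\alpha<w$ and $\beta\in\mathbb Z_M$. For each line and each position within a block, we include the sum of the $\Delta$ source rows at that position in the blocks of the line. Every source row lies in $w$ parity rows, and their lines share only its own block.

To repair a partition, first decode the blocks that do not fail. For a source row in a failed block, look for an available parity row containing it whose other $\Delta-1$ blocks have not failed. If there is one, $\Delta-1$ additions give the missing entry. Otherwise, recompute the entry.

Each of the $w$ candidates is unusable with probability at most $u+\Delta f$. These events are independent of each other and of the failure of the row's own block. Therefore

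$$z\le\frac{2c_0v+\Delta f}{\nu}+f\,(u+\Delta f)^w\le O\Big(\frac{e^{-\ell_0}}{\nu}\Big)+e^{-\ell}=O(1/\Lambda_P).$$

By (7),

$$s\le(1+\epsilon)^2b+\frac w\Delta+\frac w\mu\le(1+\epsilon)^2\Big(b+\frac w\mu\Big)\le\frac{\big((1+\epsilon)^3+o(1)\big)\Phi}{\ln(1/u)} .$$

Thus (8) is at most $((1+\epsilon)^4+o(1))g(\kappa)\Phi$. Letting $\epsilon\to0$ proves (b).

(c) Binary linear codes achieve the capacity of the erasure channel [16]. Hence there is a fixed code of dimension $k_1$ and rate at least $(1-\epsilon)(1-u)$ whose failure probability $v$, at erasure probability $u$, satisfies $v^{\delta/2}\le1/4$.

As the template, take its product with the expander code of dimension $\lceil k_0+2\ell\rceil$. Decode the fixed code first and treat its failures as erasures of the $k_1$ expander codewords. This takes $O(1)$ additions per source symbol. By (9), it fails with probability at most $\Lambda_P^{-2}$, in which case we recompute the partition. All degrees are $O(\ell)=o(\mu)$, so

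$$s\le\frac{1+\epsilon+o(1)}{(1-\epsilon)(1-u)},\qquad z=O(1/\nu)+\Lambda_P^{-2}=o(1/\Lambda_P).$$

Lemma 1 and $\epsilon\to0$ give (c).

(d) Repeat a single source row $s=\lceil\ell/\ln(1/u)\rceil$ times and recompute it if all copies are lost. The scheme is uncoded, and $z\le1/\Lambda_P$. ∎

## V. Lower Bounds on the Delay

In this section, $m$ is arbitrary. Fix a scheme and a deadline $t$, and stop the scheme at time $t$. We show that, with probability larger than $e^{-\lambda}$, the first phase leaves more work than the remaining phases can complete.

### A. Slowing Down the Servers

Consider one phase, conditioned on the past, and ignore idle servers. All estimates below are uniform in the past. Server $S$, with a task of size $s_S$, is *late* if its runtime exceeds $t$. A late server contributes nothing, whatever rule ends the phase. Servers are late independently, with probabilities $p_S=\min\{1,e^{1-t/s_S}\}$.

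Given $\kappa'\in[0,\kappa]$, let $u_S$ be the largest $u\in[p_S,1]$ with $\mathrm d(u\|p_S)\le\kappa'$. If $u_S<1$, then $t/s_S=\xi(u_S,\kappa')$, and hence

$$s_S\ln\frac1{u_S}\le\frac t{g(\kappa')},\qquad s_S(1-u_S)\le\frac t{\gamma(\kappa')},\qquad s_S\le\frac t{1+\kappa'}.\tag{10}$$

The first two inequalities also hold if $u_S=1$.

Let $\mathbb Q$ be the law under which servers are late independently with probabilities $u_S$. For an event $\mathcal A$ determined by the set of late servers, the data processing inequality gives $\mathrm d(\mathbb Q(\mathcal A)\|\Pr(\mathcal A))\le\kappa'K$. Since $\lambda$ is bounded away from $0$,

$$\mathbb Q(\mathcal A)=1-o(1)\quad\Longrightarrow\quad\Pr(\mathcal A)\ge e^{-\kappa'K-o(\lambda)}.\tag{11}$$

**Lemma 2.** Suppose each server $S$ covers a fraction $c_S$ of a finite set $\mathcal I$ of items. Let

$$h=\sum_Sc_S\ln(1/u_S),$$

and suppose $c_S\le c$ whenever $u_S<1$. Let $Z$ be the fraction of items that no server covers without being late. If $H>0$ and $h\le(1-\epsilon)H$, then

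$$\mathbb Q\Big(Z<\frac\epsilon2e^{-H}\Big)\le\frac{4cHe^H}{\epsilon}.$$

*Proof.* Let $h_{ij}$ be the sum of $\ln(1/u_S)$ over the servers that cover both $i$ and $j$. The average of $h_{ii}$ is $h$. By Markov's inequality, $\mathcal G=\{i:h_{ii}\le H\}$ has at least $\epsilon|\mathcal I|$ elements.

Let $X_i=e^{h_{ii}}$ if all servers covering $i$ are late, and let $X_i=0$ otherwise. Under $\mathbb Q$, each $X_i$ has mean $1$. For $i,j\in\mathcal G$, the covariance of $X_i$ and $X_j$ is $e^{h_{ij}}-1\le e^Hh_{ij}$. Moreover, $\sum_jh_{ij}\le c|\mathcal I|H$ for $i\in\mathcal G$.

Hence $X=\sum_{i\in\mathcal G}X_i$ has mean $|\mathcal G|$ and variance at most $c|\mathcal G||\mathcal I|He^H$. By Chebyshev's inequality, $X\ge|\mathcal G|/2$ except with the stated probability. Since $X\le e^HZ|\mathcal I|$, the lemma follows. ∎

### B. The Remaining Phases

A *backlog of mass $z$* is a nonempty finite set of items, with a rule specifying which items a task covers, such that:

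1. The computation cannot finish until every item is covered by a finished task of a remaining phase.
2. A task of size $s$ in a remaining phase covers at most a fraction $s/(zK)$ of the items.

If a phase leaves a fraction $Z>0$ of a backlog uncovered, those items form a backlog of mass $zZ$.

**Lemma 3.** Fix $0<\epsilon<1$. Suppose that $P-1$ phases remain and that there is a backlog of mass

$$z\ge\frac{8t}{\epsilon(1+\kappa)\Lambda_P}.\tag{12}$$

For large $K$, the deadline is missed with conditional probability at least $e^{-(P-1)\epsilon\lambda}$.

*Proof.* We use induction on $P$. For $P=2$, take $\kappa'=0$, so that $\mathbb Q$ is the true law. By (10), (12), and (4), the quantities in Lemma 2 can be taken to satisfy

$$h,\ cK\le t/z\le\tfrac\epsilon4\max\{\lambda,\ln K\}.$$

If $\lambda\ge\ln K$, some item has $h_{ii}\le h$. It stays uncovered with probability at least $e^{-h}\ge e^{-\epsilon\lambda}$. If $\lambda<\ln K$, apply Lemma 2 with $H=\frac12\ln K$ and with $\frac12$ in place of $\epsilon$. Some item stays uncovered with probability $1-o(1)\ge e^{-\epsilon\lambda}$.

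For $P\ge3$, take $\kappa'=\epsilon\kappa/2$ in the next phase. Since $g(\kappa')\ge1+\kappa'\ge\epsilon(1+\kappa)/2$, inequalities (10) and (12) give $h,\ cK\le\Lambda_P/4$. Apply Lemma 2 with $H=\Lambda_P/2$ and with $\frac12$ in place of $\epsilon$. Here $e^H=\sqrt{\Lambda_{P-1}}\le\sqrt K$, so the exceptional probability is $o(1)$.

By (11), with probability at least $e^{-\epsilon\lambda}$ a backlog of mass at least $z/(4\sqrt{\Lambda_{P-1}})$ remains. For large $K$, we have $4\Lambda_P\sqrt{\Lambda_{P-1}}\le\Lambda_{P-1}$. The new backlog thus satisfies (12) for $P-1$. ∎

### C. The First Phase

A task *writes* an entry if that entry is the result of one of its instructions.

With a task of the first phase we associate a multigraph on the source rows. Each source row is its own representative. A multiple of a row inherits that row's representative. A sum of two rows inherits the representative of the first summand, and adds an edge between the representatives of the two summands. Every row formed by the task then involves only source rows in the component of its representative.

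Fix $0<\epsilon<1$, and call a component *large* if it has more than $1/\epsilon$ vertices. The task *reaches* the entry $\boldsymbol a_i\boldsymbol x_j$ if one of its inner products involves this entry, or if $\boldsymbol a_i$ lies in a large component.

**Lemma 4.** Suppose a task of size $s$ in the first phase writes a fraction $c'$ of the entries and reaches a fraction $c''$. Then $c'\le s/K$ and

$$\Big(1-\frac1\mu\Big)c'+\frac{c''}\mu\le\frac{s}{(1-\epsilon)K}.$$

*Proof.* Assign each inner product to the component containing the representative of its row. Consider a component with $\rho$ vertices and $I$ inner products, in which $W$ entries are written and $R$ are reached. Different components involve disjoint sets of entries. The $W$ written entries thus lie in the span of these $I$ inner products, so $W\le I$. Summing over components gives $c'\le s/K$.

In units of $N\sigma_{\mathsf I}$, the instructions belonging to the component have complexity at least $I/N+(\rho-1)/\mu$. We claim that

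$$\frac IN+\frac{\rho-1}\mu\ge\frac{1-\epsilon}N\Big(\Big(1-\frac1\mu\Big)W+\frac R\mu\Big).$$

We always have $R\le N\rho$, and there are three cases.

- If the component is large, then $\rho-1\ge(1-\epsilon)\rho$, and the claim follows.
- If $I>W$, then $\mu\ge N$ shows that the left side is at least $W/N+\rho/\mu$, which suffices.
- Otherwise, the component is not large and $I=W$. Its inner products span exactly the same space as its written entries, so $R=W$ and the claim holds.

The task has complexity $sm/K$ in these units. Summing over components and dividing by $m$ completes the proof. ∎

### D. Optimality of the Scheme

**Theorem 2.** The following bounds hold for every $m$.

(a) $t_P^*=\Omega(1+\kappa)$, and $t_2^*\ge(1-o(1))\,\gamma(\kappa)$.

(b) If $\Phi\to\infty$, then $t_P^*\ge(1-o(1))\,g(\kappa)\,\Phi$.

(c) $t_P^{\mathsf{UC}}\ge(1-o(1))\,g(\kappa)\,\ell$.

*Proof.* (a) Suppose $t=O(1+\kappa')$. By (10), the total size of the tasks that are not late in a phase has $\mathbb Q$-mean at most $Kt/\gamma(\kappa')$ and variance $O(K)$. By Chebyshev's inequality and (11), with probability at least $e^{-\kappa'K-o(\lambda)}$ these tasks contain at most

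$$\big(t/\gamma(\kappa')+o(1)\big)\,mN\tag{13}$$

inner products.

Take $\kappa'=\kappa/(2P)$ and $t=\gamma(\kappa')/(2P)$, and apply (13) to every phase. With probability larger than $e^{-\lambda}$, fewer than $mN$ inner products are completed. They cannot span all entries, so $t_P^*\ge t=\Omega(1+\kappa)$.

For $P=2$, take $\kappa'=(1-2\epsilon)\kappa$ and $t=(1-2\epsilon)\gamma(\kappa')\ge(1-2\epsilon)^2\gamma(\kappa)$. When (13) holds in the first phase, at least $\epsilon mN$ entries are linearly independent modulo the span of the available values. A task in the second phase cannot write more of these entries than it has inner products. They therefore form a backlog of mass $\epsilon$, which satisfies (12) for large $K$. By Lemma 3, the miss probability is at least $e^{-(1-\epsilon+o(1))\lambda}>e^{-\lambda}$. Letting $\epsilon\to0$ proves (a).

(b) Fix $0<\theta<1$ and let $t=\theta g(\kappa)\Phi$. Choose $\epsilon>0$ so small that $P\epsilon<1/2$ and $\theta\le(1-\epsilon)(1-P\epsilon)(1-3\epsilon)$. Take $\kappa'=(1-P\epsilon)\kappa$ in the first phase.

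By (3), $t/(1+\kappa)\le3\Phi$. It suffices to show that, with $\mathbb Q$-probability $1-o(1)$, the first phase leaves a backlog of mass at least

$$\frac{24\Phi}{\epsilon\Lambda_P}.\tag{14}$$

Indeed, (11) and Lemma 3 then bound the miss probability from below by $e^{-(1-\epsilon+o(1))\lambda}>e^{-\lambda}$.

Take the entries as the items of Lemma 2. Let $h'$ be the value of $h$ when a server covers the entries it writes, and $h''$ its value when a server covers the entries it reaches. By Lemma 4, (10), and the concavity of $g$,

$$\Big(1-\frac1\mu\Big)h'+\frac{h''}\mu\le\frac{t}{(1-\epsilon)g(\kappa')}\le(1-3\epsilon)\Phi.\tag{15}$$

For large $K$, at least one of the following holds:

$$\text{(i)}\ \ h'\le(1-2\epsilon)\ell_0\ \text{ and }\ \ell_0\ge\epsilon\Phi;\qquad\text{(ii)}\ \ h''\le(1-2\epsilon)\ell\ \text{ and }\ \mu\le\ell .$$

If $\mu>\ell$, then $\Phi\le\ell_0+1$, both $\mu$ and $\ell_0$ are large, and (15) gives (i). If $\mu\le\ell$, we compare (15) with $\Phi=(1-1/\mu)\ell_0+\ell/\mu$. This gives $h'\le(1-2\epsilon)\ell_0-\epsilon\Phi$ or $h''\le(1-2\epsilon)\ell-\epsilon\Phi$, and hence (i) or (ii).

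In case (i), we apply Lemma 2 to written entries with $H=(1-\epsilon)\ell_0$. In case (ii), we apply it to reached entries with $H=(1-\epsilon)\ell$. By (10), servers with $u_S<1$ have $s_S=O(\ell)$. Lemma 4 then gives $c=O(\ell^2/K)$ in both cases. Since $e^H\le K^{1-\epsilon}$ and $\ell\le\ln K$, we obtain $Z\ge\frac\epsilon2e^{-H}$ with $\mathbb Q$-probability $1-o(1)$.

*Case (i).* A later task of size $s$ has at most $s\nu mN/K$ instructions, and so writes at most this many entries. The $ZmN$ unwritten entries thus form a backlog of mass

$$\frac Z\nu\ge\frac{\epsilon\,e^{\epsilon\ell_0}}{2\Lambda_P}.$$

This exceeds (14), because $\ell_0\ge\epsilon\Phi\to\infty$.

*Case (ii).* For some $j$, there is a set $\mathcal U$ of at least $Zm$ source rows $\boldsymbol a_i$ such that no finished task reaches $\boldsymbol a_i\boldsymbol x_j$. No large component of a finished task meets $\mathcal U$. Hence every row available after the first phase involves at most $1/\epsilon$ members of $\mathcal U$.

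Say that a later task covers $\boldsymbol a_i\in\mathcal U$ if one of its operands is a row that was available after the first phase and involves $\boldsymbol a_i$. If no finished task covers $\boldsymbol a_i$, then no row or inner product obtained after the first phase involves that source row. In that case the entry $\boldsymbol a_i\boldsymbol x_j$ is never obtained.

An instruction with a row operand has complexity at least $n\sigma_{\mathsf A}$. A task of size $s$ has at most $s\mu m/K$ such instructions, and each covers at most $2/\epsilon$ members of $\mathcal U$. Thus $\mathcal U$ is a backlog of mass

$$\frac{\epsilon Z}{2\mu}\ge\frac{\epsilon^2e^{\epsilon\ell}}{4\mu\Lambda_P}.$$

This exceeds (14), because $\mu,\Phi\le\ell$ and $\ell\to\infty$. This proves (b).

(c) In an uncoded scheme, writing an entry costs an inner product in every phase. Let $t=\theta g(\kappa)\ell$, with $\epsilon$ and $\kappa'$ as in (b). Then $h'\le t/g(\kappa')\le(1-2\epsilon)\ell$. Case (i) applies with $\nu$ replaced by $1$ and with $\ell_0$ and $\Phi$ replaced by $\ell$. ∎

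Combining the two theorems gives our main result.

**Theorem 3.** Let $m\ge K^7$, and let $\Phi$ be given by (5). Then

$$t_P^*=\Theta\big((1+\kappa)(1+\Phi)\big),\qquad t_P^{\mathsf{UC}}\sim g(\kappa)\ln\Lambda_P .$$

If $\Phi\to\infty$, then

$$t_P^*\sim g(\kappa)\left[\frac1\mu\ln\Lambda_P+\Big(1-\frac1\mu\Big)\ln^+\frac{\Lambda_P}{\nu}\right].$$

If $\nu/\Lambda\to\infty$ and $\mu/\ln\Lambda\to\infty$, then $t_2^*\sim\gamma(\kappa)$. The statements about $t_P^*$ also hold for the mean delay $D_P^*$, with $\kappa=0$ and $\Lambda=\ln K$.

*Proof.* The statements on deadlines follow from Theorems 1 and 2. For the order of $t_P^*$, pass to subsequences on which $\Phi$ is bounded or tends to infinity.

The upper bounds on $D_P^*$ follow from the templates of Theorem 1 and the last statement of Lemma 1. For the lower bounds, fix $\lambda>0$, so that $\kappa\to0$ and $\Lambda=\ln K$ for large $K$. The mean delay of every scheme is at least $e^{-\lambda}t_P^*$. Let $K\to\infty$ and then $\lambda\to0$. ∎

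## VI. Comparison of the Schemes

By Theorem 3, the gain of coding over uncoded schemes with the same number of phases is $\Theta(\ln\Lambda_P/(1+\Phi))$. It is $O(\ln K)$ for two phases and $O(\ln\ln K)$ for three. In contrast, comparing a coded map phase alone with the uncoded map phase suggests a gain of order $K$ when $\lambda\ge K$. Replication recovers most of that gain once it is also given a second phase.

**Example 1.** Let $n,N=\Theta(K^\alpha)$ with $0<\alpha<1$, let $\sigma_{\mathsf M}=\Theta(\sigma_{\mathsf A})$, and fix $\kappa>0$. Equation (6) and Theorems 1 and 3 give the following deadlines.

| Scheme | Phases | Deadline |
|---|---|---|
| Uncoded, without replication | 1 | $\Theta(K)$ |
| MDS, block-diagonal, and LT schemes of [5] | 3 | $\Omega(K^{1-\alpha})$ |
| Best uncoded | 2 | $\sim g(\kappa)\ln K$ |
| Best coded | 2 | $\sim(1-\alpha)\,g(\kappa)\ln K$ |
| Best uncoded | 3 | $\sim g(\kappa)\ln\ln K$ |
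| Best coded | 3 | $\Theta(1)$, at most $\gamma(\kappa)+o(1)$ |

With the same number of phases as in [5], one can thus meet the deadline of an MDS code whose encoding and decoding are free.

**Example 2.** The effect of a second phase is visible at a moderate size. Consider the exponent $\lim_{t\to\infty}-t^{-1}\ln\Pr(\text{delay}>t)$. A phase with tasks of size $s$ that ends with $j$ servers unfinished has exponent $(j+1)/s$. A sequence of independent phases has the smallest of their exponents.

One system in [5] has $K=201$, code rate $2/3$, and two copies of each coded row. Its map tasks have size $3$, and it waits for at least $134$ servers. Its exponent is therefore at most $68/3$.

Instead, divide the entries evenly among all triples of servers, ignoring rounding. Tasks again have size $3$. End the phase with $70$ servers unfinished. A fraction $\binom{70}3/\binom{201}3<1/24$ of the entries is missing, and we divide these evenly among all servers in a second phase. This uncoded scheme has exponent $71/3$. The comparison concerns delay only, since the design in [5] also aims at a low communication load.

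## VII. Conclusion

We determined the shortest deadline and the least mean delay of distributed matrix-vector multiplication when encoding and decoding run on straggling servers. Beyond the multiplication itself, two requirements govern the delay. Each entry must be computed explicitly often enough that little decoding remains, and each source row must enter enough coded rows that little recomputation remains. A short block-diagonal code with sparse parity rows meets both at asymptotically the least possible cost.

When $\Phi$ is bounded, we obtain only the order of the optimum, apart from the two-phase case identified in Theorem 3. We have not optimized the communication load or the requirement $m\ge K^7$. The results also rely on runtimes that are independent between phases and whose tails scale with the task size. They do not cover the alternative model of [5], in which the tail has a fixed scale.
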